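\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of the a-posteriori error bounds\\ for the RD rational Arnoldi method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, with unchanged constants, of Novati's two a-posteriori
bounds for the Restricted-Denominator (RD) rational Arnoldi approximation of
$\varphi_k(hL)v$, where the numerical range of $L$ lies in a sector of
semiangle $\theta<\pi/3$ around the negative real axis. The error is written as
a single residue, and the required inequalities for Laguerre polynomials come
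from one estimate on a circle. The only non-elementary result used is
Crouzeix's inequality, whose constant appears in the statement. We also show
that the second bound holds without this constant and has an analogue for every
$\theta<\pi/2$.
\end{abstract}

\section{Introduction}

When an exponential integrator with step $h>0$ is applied to a stiff system
\begin{equation*}
u'(t)=Lu(t)+N(u(t)),\qquad L\in\mathbb{R}^{M\times M},
\end{equation*}
most of the work goes into vectors of the form $\varphi_k(hL)v$ (see
\cite{HO}), where $\varphi_k$ is the entire function
\begin{equation}
\varphi_k(\lambda)=\frac{1}{\lambda^k}\Big(e^\lambda-\sum_{j=0}^{k-1}\frac{\lambda^j}{j!}\Big),
\qquad k=0,1,2,\dots  \label{phi}
\end{equation}
The RD rational Arnoldi method of Moret and Novati \cite{MN} and van den Eshof
and Hochbruck \cite{EH} approximates these vectors in the Krylov subspaces of
$Z=(I-\delta L)^{-1}$, $\delta>0$. To stop the iteration one needs a computable
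bound for the error.

The exponential was treated in \cite{MN}, and the functions $\varphi_k$ of a
self-adjoint $L$ in \cite{Mo}. For nonsymmetric $L$ and arbitrary $k$, Novati
\cite[Theorem 7]{Nov} proved two bounds that require no information on $L$
beyond the Arnoldi coefficients and the semiangle $\theta<\pi/3$ of a sector
containing its numerical range. Among later contributions, Jawecki, Auzinger
and Koch \cite{JAK} obtained bounds of similar shape for the polynomial method,
and observed that their argument does not directly apply to the rational one.
Xue and Zhang \cite{XZ} studied the a-priori rate of convergence for the
exponential on sectors. We know of no second proof of Novati's theorem.

The proof in \cite{Nov} locates the numerical range of $Z$ by contradiction
and connectedness. It avoids Cauchy's formula, because the function of $Z$ to
be computed is singular at $0$, and this point may be arbitrarily close to the
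numerical range. It uses instead Hermite interpolation and a recursively
defined family of polynomials. The resulting derivatives are handled by five
quoted facts on Laguerre polynomials: a Rodrigues formula, the reduction formula
for negative parameters, the addition formula, the multiplication formula and
Szeg\H{o}'s inequality.

Our aim is to reach the same theorem with less. First, we integrate around the
singularity instead of around the numerical range. The error becomes one
residue, to which the rational part of (\ref{phi}) does not contribute, and a
substitution evaluates it. Second, we bound the Laguerre polynomials in the
whole sector by one estimate on a circle. This replaces both the multiplication
formula and Szeg\H{o}'s inequality, so that of the five facts only the addition
formula is still an ingredient. Third, the numerical range of $Z$ is located by
the Cauchy--Schwarz inequality. From \cite{Nov} we keep the use of Crouzeix's
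inequality, an average over a simplex, the splitting by the addition formula
and the final maximization in one variable. These steps dictate the constants
in the statement. No result of \cite{Nov} is assumed.

Section 2 fixes the notation. In Section 3 we express the error as a residue,
and in Section 4 we state the theorem and complete its proof. Section 5, which
is not needed for that proof, uses the same residue to remove Crouzeix's
constant from the second bound and to cover all $\theta<\pi/2$.

\section{The RD rational Arnoldi method}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and
$F(A)=\{y^HAy:\|y\|=1\}$, with $y$ complex, for the numerical range of a matrix
$A$. We always assume that
\begin{equation*}
F(L)\subset S_\theta:=\{-re^{i\phi}:r\geq0,\ |\phi|\leq\theta\},\qquad 0\leq\theta<\pi/2 .
\end{equation*}
The opposite sector $S_\theta^+:=-S_\theta$ is a convex cone containing
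$[0,\infty)$. For $h,\delta>0$ put
\begin{equation*}
Z=(I-\delta L)^{-1},\qquad \tau=h/\delta,\qquad f_k(z)=\varphi_k(\tau-\tau/z),
\end{equation*}
so that $\varphi_k(hL)=f_k(Z)$. Starting from a unit vector $v$, $m\geq1$ steps
of Arnoldi's algorithm give
\begin{equation}
ZV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^H,\qquad V_me_1=v.  \label{arn}
\end{equation}
Here $V_m$ has orthonormal columns, $H_m=V_m^HZV_m=(h_{i,j})$ is upper
Hessenberg, $h_{i+1,i}\geq0$, and $v_{m+1}$ is a unit vector (arbitrary if
$h_{m+1,m}=0$). The method returns $V_mf_k(H_m)e_1$. We set
\begin{equation*}
E_{k,m}=f_k(Z)v-V_mf_k(H_m)e_1,\qquad \beta_m=\prod_{i=1}^mh_{i+1,i},\qquad n=m+k .
\end{equation*}
Let $z_1,\dots,z_m$ be the eigenvalues of $H_m$, with multiplicity. They belong
to $F(H_m)\subset F(Z)$. We complete the list by $z_{m+1}=\dots=z_n=1$.

As in \cite{Nov}, $K$ denotes a constant such that
\begin{equation}
\|g(Z)\|\leq K\max_{z\in F(Z)}|g(z)|\quad\text{for all $g$ analytic near }F(Z).  \label{cro}
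\end{equation}
Crouzeix \cite{Cro} proved that $K=11.08$ is admissible for every matrix. The
value was lowered to $1+\sqrt2$ in \cite{CP}, and to $2$ in the preprints
\cite{Jin,LS}. For symmetric $L$ the spectral theorem gives $K=1$. Any
admissible value may be used below.

\section{A general error formula}

We begin by locating $F(Z)$ (cf.\ \cite[Proposition 1]{Nov}). The result shows
in particular that $0\notin F(Z)$, so that $f_k(H_m)$ is defined.

\begin{proposition}
\label{loc}If $\xi$ is a convex combination of points of $F(Z)\cup\{1\}$, then
$\re\xi>0$ and $1/\xi-1\in S_\theta^+$.
\end{proposition}

\begin{proof}
Let $z=y^Hu$, with $\|y\|=1$ and $u=Zy$. Then
$\bar z=u^Hy=\|u\|^2-\delta u^HLu$ and $|z|\leq\|u\|$, so that
\begin{equation*}
\re z>0,\qquad \bar z-|z|^2\in S_\theta^+ .
\end{equation*}
These two properties also hold for $z=1$, and they pass to convex combinations
because $|z|^2$ is a convex function. Now divide $\bar\xi-|\xi|^2$ by
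$|\xi|^2$.
\end{proof}

\begin{proposition}
\label{res}We have $E_{k,m}=\beta_m\,g(Z)v_{m+1}$, where $g$ is the analytic
function
\begin{equation}
g(z_0)=-\Res_{\zeta=0}\frac{e^{\tau-\tau/\zeta}(\zeta/\tau)^k}{\prod_{i=0}^n(\zeta-z_i)},
\qquad z_0\neq0.  \label{g}
\end{equation}
\end{proposition}

\begin{proof}
Relation (\ref{arn}) and Cramer's rule for $e_m^H(\zeta I-H_m)^{-1}e_1$ give
the standard identity
\begin{equation*}
(\zeta I-Z)^{-1}v-V_m(\zeta I-H_m)^{-1}e_1
=\frac{\beta_m}{\prod_{i=1}^m(\zeta-z_i)}(\zeta I-Z)^{-1}v_{m+1}.
\end{equation*}
Multiply it by $f_k(\zeta)$. By Cauchy's formula the residues at the
eigenvalues of $Z$ and $H_m$ add up to $E_{k,m}$. The product is
$O(\zeta^{-m-1})$ at infinity and its only other singularity is $0$, so
$E_{k,m}$ is minus the residue at $0$. With $\lambda=\tau-\tau/\zeta$, the
difference $f_k(\zeta)-e^\lambda\lambda^{-k}$ is a polynomial in
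$1/\lambda=\zeta/(\tau(\zeta-1))$, hence analytic at $0$. Replacing
$f_k(\zeta)$ by $e^\lambda\lambda^{-k}$ therefore leaves this residue
unchanged, and gives the claim.
\end{proof}

\begin{remark}
The kernel $e^\lambda\lambda^{-k}$ is familiar from quadrature methods for
$\varphi_k$, see \cite{ST}. The closeness of $F(Z)$ to $0$ will cause no
trouble, because we evaluate the residue before taking absolute values.
\end{remark}

\section{A posteriori error estimates}

The bounds are stated in terms of the Laguerre polynomials
\begin{equation*}
L_p^{(\alpha)}(x)=\sum_{j=0}^p\binom{p+\alpha}{p-j}\frac{(-x)^j}{j!}.
\end{equation*}
The binomial series gives
$\sum_pL_p^{(\alpha)}(x)t^p=(1-t)^{-\alpha-1}e^{-xt/(1-t)}$, and multiplying
two such series gives the addition formula
\begin{equation}
L_p^{(\alpha+1)}(\tau+x)=\sum_{j=0}^pL_{p-j}^{(\alpha)}(\tau)L_j^{(0)}(x).  \label{add}
\end{equation}
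Let $\Delta$ be the simplex $t_0,\dots,t_n\geq0$, $\sum t_i=1$, with the
measure $dt=dt_1\cdots dt_n$ of total mass $1/n!$.

\begin{lemma}
\label{mean}Let $\re z_0>0$, and put $\xi=\sum_{i=0}^nt_iz_i$ and $w=\tau/\xi$.
Then
\begin{equation}
g(z_0)=(-1)^{m-1}\frac{(m-1)!}{\tau^n}\int_\Delta w^{n+1}e^{\tau-w}L_{m-1}^{(k+1)}(w)\,dt.  \label{avg}
\end{equation}
\end{lemma}

\begin{proof}
If all $\re b_i>0$, the substitution $u=rt$, $r>0$, $t\in\Delta$, gives
Feynman's formula (the Hermite--Genocchi formula for $1/z$)
\begin{equation*}
\frac1{b_0\cdots b_n}=\int_{[0,\infty)^{n+1}}e^{-\sum u_ib_i}\,du
=n!\int_\Delta\frac{dt}{(\sum t_ib_i)^{n+1}}.
\end{equation*}
Take $b_i=z_i-\zeta$, with $\zeta$ on a small circle around $0$. Then
(\ref{g}) becomes $g(z_0)=n!\int_\Delta R\,dt$, where
\begin{equation*}
R=-\Res_{\zeta=0}\frac{e^{\tau-\tau/\zeta}(\zeta/\tau)^k}{(\zeta-\xi)^{n+1}}
=\frac{e^{\tau-w}}{w^k(-\xi)^n}\Res_{s=0}\frac{(1+s)^{m-1}e^{-ws}}{s^{n+1}} .
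\end{equation*}
Here we have put $\zeta=\xi/(1+s)$, which turns a small clockwise circle into a
large counterclockwise one. The last residue is the coefficient of $s^n$ in its
numerator, namely
\begin{equation*}
\sum_{j=0}^{m-1}\binom{m-1}{j}\frac{(-w)^{k+1+j}}{(k+1+j)!}
=(-w)^{k+1}\frac{(m-1)!}{n!}L_{m-1}^{(k+1)}(w).
\end{equation*}
Since $1/\xi=w/\tau$, this proves (\ref{avg}).
\end{proof}

\medskip

For $\theta=0$ the next lemma is Szeg\H{o}'s inequality. For $\theta>0$ it is
implicit in the proof of \cite[Proposition 6]{Nov}, where it is deduced from
that inequality and the multiplication formula. We prove it directly. The
choice of the circle is of the kind made for Jacobi polynomials by Haagerup and
Schlichtkrull \cite[Section 3]{HS}.

\begin{lemma}
\label{lag}Let $c=1+|1-e^{i\theta}|=1+\sqrt{2(1-\cos\theta)}$. Then
\begin{equation*}
|L_j^{(0)}(x)|\leq c^je^{|x|/2},\qquad x\in S_\theta^+,\quad j\geq0 .
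\end{equation*}
\end{lemma}

\begin{proof}
We may assume $j\geq1$ and $x=re^{i\phi}$ with $r>0$, $|\phi|\leq\theta$. By
definition $L_j^{(0)}(x)$ is the constant term of the Laurent series of
$(1+e^{i\phi}s)^je^{-r/s}$, that is, the mean of this function on any circle
$|s|=\rho$. From $y\leq(1+y^2)/2$ and $1+y\leq e^y$ we get
\begin{equation*}
|1+e^{i\phi}s|\leq c-1+|1+s|\leq c+\re s+\frac{\rho^2}2
\leq c\exp\Big(\frac{\re s}{c}+\frac{\rho^2}{2c}\Big),
\end{equation*}
while $|e^{-r/s}|=\exp(-r\re s/\rho^2)$. For $\rho^2=cr/j$ the terms in $\re s$
cancel, and the function is bounded by $c^je^{r/2}$ on the whole circle.
\end{proof}

\begin{theorem}[{Novati \cite[Theorem 7]{Nov}}]
\label{main}Let $F(L)\subset S_\theta$ with $0\leq\theta<\pi/3$, and let $K$
satisfy (\ref{cro}). For all $k\geq0$, $m\geq1$ and $\tau>0$,
\begin{align}
\|E_{k,m}\|&\leq K\frac{e^{\tau(\cos\theta-\frac12)-m-k-1}}{\tau^{m+k}}
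\left(\frac{2(m+k+1)}{2\cos\theta-1}\right)^{m+k+1}C_{k,m}(\tau,\theta)\,\beta_m  \label{b1}\\
&\leq K\frac{e^{\tau\cos\theta-m-k-1}}{\tau^{m+k}}
\left(\frac{2(m+k+1)}{2\cos\theta-1}\right)^{m+k+1}C'_{k,m}(\theta)\,\beta_m,  \label{b2}
\end{align}
where, with $c$ as in Lemma \ref{lag},
\begin{align*}
C_{k,m}(\tau,\theta)&=\frac{(m-1)!}{(m+k)!}\sum_{j=0}^{m-1}\big|L_{m-1-j}^{(k)}(\tau)\big|\,c^j,\\
C'_{k,m}(\theta)&=\frac{(m-1)!}{(m+k)!}\sum_{j=0}^{m-1}\binom{m+k-j-1}{k}c^j .
\end{align*}
\end{theorem}

\begin{proof}
Let $z_0\in F(Z)$ and $a=\cos\theta-\frac12>0$. By Proposition \ref{loc}, each
$w$ in (\ref{avg}) has the form $\tau+x$ with $x\in S_\theta^+$. With $r=|x|$,
Lemma \ref{lag} gives
\begin{equation*}
\big|w^{n+1}e^{-x}L_j^{(0)}(x)\big|\leq c^j(\tau+r)^{n+1}e^{-ar}
\leq c^je^{a\tau}\Big(\frac{n+1}{ea}\Big)^{n+1},
\end{equation*}
since $y^{n+1}e^{-ay}$, $y\geq0$, is largest at $y=(n+1)/a$. Inserting
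(\ref{add}) in (\ref{avg}) we obtain
\begin{equation*}
|g(z_0)|\leq\frac{e^{a\tau}}{\tau^n}\Big(\frac{n+1}{ea}\Big)^{n+1}C_{k,m}(\tau,\theta),
\end{equation*}
and (\ref{b1}) follows from Proposition \ref{res} and (\ref{cro}).

For $x=0$, (\ref{add}) reads
$L_p^{(\alpha+1)}(\tau)=\sum_{j\leq p}L_j^{(\alpha)}(\tau)$. Starting from Lemma
\ref{lag} with $\theta=0$, induction on $k$ then gives
$|L_p^{(k)}(\tau)|\leq\binom{p+k}{k}e^{\tau/2}$. Hence
$C_{k,m}\leq e^{\tau/2}C'_{k,m}$, which is (\ref{b2}).
\end{proof}

\section{An estimate without the constant $K$}

In \cite{Nov} both the choice $\tau=(m+k)/\cos\theta$ and the a-priori bounds
are derived from (\ref{b2}). A stronger bound with the same explicit dependence
on $\tau$ follows from Section 3 alone, without Laguerre polynomials and without
(\ref{cro}). For $k=0$, a bound of this form with $e^\tau$ in place of
$e^{\tau\cos\theta}$ is due to Moret and Novati \cite[Corollary 3.4]{MN}; see
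also the account in \cite[Section 1]{XZ}.

\begin{proposition}
\label{ray}Let $F(L)\subset S_\theta$ with $0\leq\theta<\pi/2$, and let
$\gamma=\sin(\frac\pi4-\frac\theta2)$. For all $k\geq0$, $m\geq1$ and $\tau>0$,
\begin{equation}
\|E_{k,m}\|\leq\frac{(m-1)!\,e^{\tau\cos\theta}}{\pi\,\tau^{m+k}\,\gamma^{2m+k+1}}\,\beta_m.  \label{b3}
\end{equation}
If $\theta<\pi/3$, the right-hand side is at most (\ref{b2}) with $K=1$.
\end{proposition}

\begin{proof}
Putting $\zeta=1/s$ in (\ref{g}) we have, on a large circle,
\begin{equation*}
g(Z)=-\frac1{2\pi i\,\tau^k}\oint\frac{e^{\tau(1-s)}s^{m-1}}{\prod_{j=1}^n(1-sz_j)}(I-sZ)^{-1}ds .
\end{equation*}
Let $\psi=\frac\pi4+\frac\theta2$ and $b=1-\cot\psi\in[0,1)$, so that
$\cos\psi=\sin(\psi-\theta)=\gamma$. By Proposition \ref{loc} the poles lie in
$1+S_\theta^+$. This set is interior to the wedge $|\arg(s-b)|\leq\psi$, in
which the integrand decays exponentially. We may thus integrate along the two
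rays $s=b+re^{\pm i\psi}$, $r\geq0$.

For $x\in S_\theta^+$, the distance from $1+x$ to the line containing either
ray is at least $(1-b)\sin\psi+|x|\sin(\psi-\theta)\geq\gamma|1+x|$. Taking
$1+x=1/z$ we find that $|1-sz|\geq\gamma$ on the rays for every
$z\in F(Z)\cup\{1\}$. In particular
$\|(I-sZ)y\|\geq|1-s\,y^HZy|\geq\gamma$ for unit vectors $y$. Therefore
\begin{equation*}
\|g(Z)\|\leq\frac1{\pi\tau^k\gamma^{n+1}}\int_0^\infty e^{\tau(1-b-\gamma r)}(b+r)^{m-1}dr
\leq\frac{(m-1)!\,e^{\tau(1-b(1-\gamma))}}{\pi\,\tau^n\gamma^{n+m+1}} .
\end{equation*}
With $\sigma=\sin\frac\theta2$ and $\kappa=\cos\frac\theta2$ we have
$b=2\sigma/(\kappa+\sigma)$ and
$\gamma=(\kappa-\sigma)/\sqrt2\leq\kappa(\kappa-\sigma)=1-\sigma(\kappa+\sigma)$.
Thus $b(1-\gamma)\geq2\sigma^2=1-\cos\theta$, which proves (\ref{b3}).

Now let $\theta<\pi/3$. Then $c=1+2\sigma<2$ and
$a=\cos\theta-\frac12=c(2-c)/2\leq\frac12$, so that
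$\gamma^2=(1-\sin\theta)/2\geq a/c\geq a^2$. Moreover $ac^3=c^4(2-c)/2<2$, the
maximum being at $c=8/5$. Hence
\begin{equation*}
\gamma^{-(2m+k+1)}\leq(c/a)^{m+\frac12}a^{-k}\leq\sqrt2\,c^{m-1}a^{-n-1}.
\end{equation*}
On the other hand $C'_{k,m}\geq(m-1)!\,c^{m-1}/n!$, and the increasing sequence
$((n+1)/e)^{n+1}/n!$, $n\geq1$, starts at $4/e^2>\sqrt2/\pi$. The last
assertion follows.
\end{proof}

\section{Conclusions}

The singularity of $f_k$ at the origin carries the whole error of the RD
Arnoldi method. Evaluating the residue there and using one estimate on a circle
gives both of Novati's bounds, for $\theta<\pi/3$ and every admissible $K$.
Estimating the same residue along two rays gives the second bound with $K=1$,
and an analogue for all $\theta<\pi/2$. We have not determined whether $K$ can
also be dropped from the first bound (\ref{b1}) when $L$ is not normal.

\begin{thebibliography}{99}

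\bibitem{Cro} M. Crouzeix, \emph{Numerical range and functional calculus in
Hilbert space}, J. Funct. Anal. 244 (2007), pp. 668--690.

\bibitem{CP} M. Crouzeix, C. Palencia, \emph{The numerical range is a
$(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. 38 (2017), pp. 649--655.

\bibitem{EH} J. van den Eshof, M. Hochbruck, \emph{Preconditioning Lanczos
approximations to the matrix exponential}, SIAM J. Sci. Comput. 27 (2006),
pp. 1438--1457.

\bibitem{HS} U. Haagerup, H. Schlichtkrull, \emph{Inequalities for Jacobi
polynomials}, arXiv:1201.0495, 2012.

\bibitem{HO} M. Hochbruck, A. Ostermann, \emph{Exponential integrators}, Acta
Numer. 19 (2010), pp. 209--286.

\bibitem{JAK} T. Jawecki, W. Auzinger, O. Koch, \emph{Computable upper error
bounds for Krylov approximations to matrix exponentials and associated
$\varphi$-functions}, arXiv:1809.03369, 2018.

\bibitem{Jin} S. Jin, \emph{The numerical range is a 2-spectral set},
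Preprints.org, 2026, doi:10.20944/preprints202607.1919.v4.

\bibitem{LS} E. Lorist, F. L. Schwenninger, \emph{A solution to Crouzeix's
conjecture}, arXiv:2608.03841, 2026.

\bibitem{Mo} I. Moret, \emph{On RD-rational Krylov approximations to the
core-functions of exponential integrators}, Numer. Linear Algebra Appl. 14
(2007), pp. 445--457.

\bibitem{MN} I. Moret, P. Novati, \emph{RD-rational approximations of the
matrix exponential}, BIT 44 (2004), pp. 595--615.

\bibitem{Nov} P. Novati, \emph{Using the RD rational Arnoldi method for
exponential integrators}, arXiv:1108.1485, 2011. Statement numbers refer to this
version.

\bibitem{ST} T. Schmelzer, L. N. Trefethen, \emph{Evaluating matrix functions
for exponential integrators via Carath\'eodory--Fej\'er approximation and
contour integrals}, Electron. Trans. Numer. Anal. 29 (2007), pp. 1--18.

\bibitem{XZ} F. Xue, T. Zhang, \emph{Convergence of repeated-pole rational
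approximation of the exponential on infinite sectors}, arXiv:2610.09251, 2026.

\end{thebibliography}
\end{document}
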